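# GCov Portmanteau Test with Many Transformations: Sharp Growth Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Generalized Covariance (GCov) test checks a dynamic model through the autocovariances of $K$ nonlinear transformations of $T$ residuals. Jasiak and Manafi Neyazi (2023) give a normal limit for its statistic when $K^6/T\to0$. Under explicit regularity conditions, we prove that $K^3/T\to0$ suffices, under the null hypothesis and under local alternatives. This rate is sharp: in a first-order autoregression, the limit fails whenever $K^3/T$ tends to a positive constant. We then adjust the statistic by a leverage-based centering and a rounded estimator. The adjusted statistic is asymptotically normal under a Lindeberg condition that allows $K=o(T)$ and requires no smoothness of the transformations. This second rate is also sharp. The conditions on the model are verified for mixed causal-noncausal autoregressions whose errors have more than two moments.

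## 1 Introduction

Many non-Gaussian dynamic models are identified by the serial independence of their errors, so their diagnostics must look beyond linear correlation. The GCov test of Gourieroux and Jasiak (2023) uses the autocovariances of $K$ transformations of the residuals at lags $1,\dots,H$. A fixed set of transformations misses some forms of dependence, which raises the question of how fast $K$ may grow with the sample size $T$.

Jasiak and Manafi Neyazi (2023), henceforth JM, state in their Proposition 5 that the standardized statistic is asymptotically normal when $K^6/T\to0$. Their Proposition 2 concerns local power for fixed $K$. We obtain three results.

1. The normal limit holds when $K^3/T\to0$, for both the one-step and two-step statistics. The same argument gives their local power with growing $K$ (Proposition 1).
2. The limit can fail when $K^3/T$ tends to any positive constant (Proposition 2).
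3. An adjusted statistic is asymptotically normal up to $K=o(T)$, and in general no further (Proposition 3).

The admissible number $HK^2$ of moment conditions thus rises from $o(T^{1/3})$ to $o(T^{2/3})$ for the original test, and to $o(T^2)$ for the adjusted test.

The rate of JM comes from Koenker and Machado (1999). Donald, Imbens and Newey (2003) study overidentification tests with many instruments and independent data. Their conditions require at least that the squared number of moments be $o(T)$, which here would mean $K^4/T\to0$. Chang, Chen and Chen (2015) treat many moments with dependent data. A specific difficulty of our setting is that the parameter enters inside transformations that oscillate faster as $K$ grows.

In the later GCov literature, Giancaterini et al. (2025, 2026) regularize the weighting matrix. The second of these papers states a chi-square approximation for observed series when the dimension is $o(T)$. Its argument transfers the classical fixed-dimension limit, and does not establish a central limit theorem in growing dimension or cover residuals. Jasiak and Manafi Neyazi (2026) handle general estimators by sample splitting, with $K$ fixed.

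Several of our tools are known. The martingale treatment of quadratic forms follows Hall (1984) and Peng and Schick (2018). Diagonal terms are removed from an overidentification statistic by Chao et al. (2014). Rounding an estimator in order to use contiguity is Le Cam's device [see Kreiss (1987) for time series].

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, and $\|\cdot\|_p$ for the $L^p$ norm. Positive constants $c,C$ do not depend on $T$. The lag $H$ is fixed and $K=K_T\to\infty$.

Section 2 defines the statistics and lists the assumptions. Section 3 studies the original test and Section 4 the adjusted test. Section 5 gives closing remarks. The proofs are in Appendices A to C.

## 2 GCov Test with an Increasing Set of Transformations

### 2.1 The Model and the Test Statistics

Consider a strictly stationary process satisfying
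$$g(\tilde Y_t;\theta_0)=u_t. \tag{2.1}$$
Here $\tilde Y_t$ contains finitely many leads and lags, the errors $u_t$ are i.i.d. with a fixed law, and $\theta_0$ lies in a compact set $\Theta\subset\mathbb R^d$. The residuals are $u_t(\theta)=g(\tilde Y_t;\theta)$, $t=1,\dots,T$.

Let $a$ be a nonrandom vector of $K$ transformations. Let $\bar a(\vartheta)$ and $\hat\Gamma(\vartheta)$ be the sample mean and variance of $a(u_t(\vartheta))$. The orthonormalized transformations are $a^*_\vartheta=\hat\Gamma(\vartheta)^{-1/2}[a-\bar a(\vartheta)]$, with the Moore-Penrose inverse if needed. Define
$$\xi(\theta,\vartheta)=\sum_{h=1}^H\Big|\frac1{\sqrt T}\sum_{t=h+1}^T a^*_\vartheta(u_t(\theta))\,a^*_\vartheta(u_{t-h}(\theta))'\Big|^2. \tag{2.2}$$
The fitted model is a closed set $\Theta_0\subset\Theta$. Given a preliminary estimator $\tilde\theta$, the test statistics are
$$\hat\xi_1=\inf_{\theta\in\Theta_0}\xi(\theta,\theta),\qquad \hat\xi_2=\inf_{\theta\in\Theta_0}\xi(\theta,\tilde\theta).$$
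The first is the one-step GCov statistic. The second is the two-step statistic of JM, Section 5.5, with $K$ the number of retained transformations.

Invertible affine changes of $a$ leave (2.2) unchanged if $\vartheta=\theta$ or if $\hat\Gamma(\vartheta)$ is invertible. We therefore normalize
$$Ea(u_t)=0,\qquad Ea(u_t)a(u_t)'=I.$$
We put $\delta=\theta-\theta_0$, $m_h(\theta)=E[a(u_t(\theta))a(u_{t-h}(\theta))']$ and $|m(\theta)|^2=\sum_{h=1}^H|m_h(\theta)|^2$.

### 2.2 Regularity Conditions

The next two assumptions are used only in Section 3. To cover local alternatives, $\theta_0$ may depend on $T$, provided the constants do not.

**Assumption 1:** $|a(x)|^2\le CK$ and $|a(x)-a(y)|\le CK^{3/2}|x-y|$ for all $x,y$.

**Assumption 2:** The residual $u_t(\theta)$ is a time-invariant function of $(u_{t+j})_{j\in\mathbb Z}$. There are $\rho<1$ and $q\in(2,3]$ such that, for all $\theta,\theta^*\in\Theta$:

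i) $|u_t(\theta)-u_t(\theta^*)|\le M_t|\theta-\theta^*|$, where $EM_t^2\le C$.

ii) $\|u_t(\theta)-E[u_t(\theta)\mid u_{t-n},\dots,u_{t+n}]\|_2\le C\rho^n|\delta|$ for all $n\ge0$.

iii) For every set $S$ of at most four dates and every bounded measurable $F$,
$$|EF(u_S(\theta))-EF(u_S)|\le C\big(|\delta|\,\|F(u_S)\|_2+|\delta|^q\sup|F|\big).$$

iv) There is a fixed, bounded, Lipschitz vector $b$ whose components are linear combinations of those of $a$ for all large $K$, such that
$$\sum_{h=1}^H\big|E[b(u_t(\theta))b(u_{t-h}(\theta))']\big|\ge c|\delta|.$$
The same inequality holds with covariances in place of these expectations.

Condition iii) says that the law of a few residuals varies regularly with $\theta$. Condition iv) says that a fixed subset of transformations identifies $\theta_0$, as in step 1 of JM, Section 5.4.

**Example 1: MAR(r,s) Model**

Let $\Phi(L)\Psi(L^{-1})y_t=u_t$, where $\Phi$ and $\Psi$ have degrees at most $r$ and $s$, equal 1 at zero, and have their roots outside the unit circle. The vector $\theta$ collects their coefficients. Suppose that $Eu_t=0$, that $E|u_t|^q<\infty$, and that $u_t$ has a density $f$ such that $\log f$ has bounded derivatives of orders 1, 2 and 3. Student errors with more than two degrees of freedom qualify. For even $K$, take the transformations
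$$\cos(2\pi jG(u)),\quad \sin(2\pi jG(u)),\qquad j=1,\dots,K/2, \tag{2.3}$$
where $G$ is a distribution function with a continuous density satisfying $0<G'\le Cf$. The standard normal distribution function always qualifies, so $f$ need not be known.

Appendix C shows that Assumptions 1 and 2 hold when $H\ge\max(r,s)$ and $\Theta$ is a sufficiently small closed ball in the stationarity region. The small radius is needed only for condition iv).

## 3 Asymptotic Properties of the GCov Specification Test

### 3.1 Asymptotic Size and Local Power

Define $\lambda_T=T\min_{\theta\in\Theta_0}|m(\theta)|^2$. It is zero under the null hypothesis $\theta_0\in\Theta_0$.

**Proposition 1:** Suppose that Assumptions 1 and 2 hold and $K^3/T\to0$. Suppose also that $\operatorname{dist}(\theta_0,\Theta_0)=O(\sqrt{K/T})$ and, for $\hat\xi_2$, that $\tilde\theta-\theta_0=O_p(\sqrt{K/T})$. Then
$$\frac{\hat\xi_i-HK^2-\lambda_T}{\sqrt{2HK^2}}\xrightarrow{d}N(0,1),\qquad i=1,2.$$
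Moreover, $\lambda_T$ is of exact order $T\operatorname{dist}(\theta_0,\Theta_0)^2$, and any minimizer of $\xi(\theta,\theta)$ over $\Theta_0$ satisfies the condition on $\tilde\theta$.

*Proof:* See Appendix B.4.

**Corollary 1:** Under these conditions, the test that rejects when $\hat\xi_i>HK^2+z_{1-\alpha}\sqrt{2HK^2}$ has asymptotic size $\alpha$, where $z_{1-\alpha}$ is the normal quantile. If $\lambda_T/K\to\lambda$, its power tends to $P[N(0,1)>z_{1-\alpha}-\lambda/\sqrt{2H}]$.

**Example 1 cont.** Define $\gamma_j=\gamma_j(\theta)$ by
$$\frac{\Phi_\theta(z)}{\Phi_{\theta_0}(z)}=1+\sum_{j\ge1}\gamma_jz^j,\qquad \frac{\Psi_\theta(z)}{\Psi_{\theta_0}(z)}=1+\sum_{j\ge1}\gamma_{-j}z^j.$$
With $\varphi=f'/f$ and $\mathcal J=E\varphi(u_t)^2\,Eu_t^2>1$, Appendix C gives
$$\lambda_T=T\min_{\theta\in\Theta_0}\sum_{h=1}^H\big[\mathcal J(\gamma_h^2+\gamma_{-h}^2)+2\gamma_h\gamma_{-h}\big]+o(K). \tag{3.1}$$

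**Remark 1:** The conditions in JM, Appendix B.8, include high-level tightness requirements, so they are not formally nested with ours. We do not claim Assumption 1 for their generators $u^pe^{-tu}$, and we do not study data-dependent deletion of generators. Section 4 allows any square-integrable generators, subject to a growth condition.

### 3.2 Sharpness of the Rate

**Proposition 2:** In Example 1, take $y_t=\theta_0y_{t-1}+u_t$ with $\theta_0$ fixed and interior to $\Theta_0=\Theta$. Let $H=1$, let $G$ be the distribution function of $u_t$, and let $\tilde\theta-\theta_0=O_p(T^{-1/2})$. If $K^3/T$ tends to a finite positive limit, then for $i=1,2$ no subsequence of $(\hat\xi_i-K^2)/\sqrt{2K^2}$ converges in distribution to $N(0,1)$.

*Proof:* See Appendix B.5.

The failure is caused by the minimization. Moving $\theta$ by $\omega/K$ changes the objective function by a random amount of order $\omega K$, at a deterministic cost of order $\omega^2T/K^2$. When $K^3$ is of order $T$, the random gain dominates for small $\omega$ and is comparable to the standard deviation of the statistic. By time reversal, the same failure occurs in the MAR(0,1) model.

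## 4 Leverage-Adjusted GCov Test

Let $P=P(\theta)$ be the orthogonal projector on the column space of the $T\times K$ matrix with rows $[a(u_t(\theta))-\bar a(\theta)]'$, and let $K^*$ be its rank. Then
$$\xi(\theta,\theta)=T\sum_{h=1}^H\sum_{s,t>h}P_{st}P_{s-h,t-h}.$$
We center this sum by its diagonal terms, which are products of leverages:
$$W_T(\theta)=\frac{\xi(\theta,\theta)-T\sum_{h=1}^H\sum_{t>h}P_{tt}P_{t-h,t-h}}{\sqrt{2H}\,K^*}. \tag{4.1}$$
The test statistic is $W_T(\bar\theta)$, where $\bar\theta$ is $\tilde\theta$ rounded to the nearest point of $T^{-1/2}\mathbb Z^d$.

The only condition on the transformations is
$$E\big[|a(u_t)|^2\,\mathbf 1\{|a(u_t)|^2>\eta\sqrt{KT}\}\big]=o(K)\quad\text{for every }\eta>0. \tag{4.2}$$
It implies $K=o(T)$, because $E|a(u_t)|^2=K$. By Markov's inequality, it is equivalent to $K=o(T)$ whenever $E|a(u_t)|^4=O(K^2)$. This covers (2.3), indicators of equiprobable cells, and any orthonormal system with bounded fourth moments.

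We call a sequence of random vectors $\Lambda_T$ *asymptotically additive* if, for every $\eta>0$, there is a centered, square-integrable function $\chi$ of finitely many errors such that
$$\limsup_T P\Big[\Big|\Lambda_T-T^{-1/2}\sum_{t=j+1}^T\chi(u_t,\dots,u_{t-j})\Big|>\eta\Big]<\eta.$$
Let $\mathbb P_\theta$ be the law of the sample when (2.1) holds with parameter $\theta$ and the same error law.

**Assumption 3:** The value $\theta_0$ is fixed and interior to $\Theta$. Whenever $\sqrt T(\theta_T-\theta_0)$ converges:

i) $\mathbb P_{\theta_0}$ is contiguous to $\mathbb P_{\theta_T}$. Under $\mathbb P_{\theta_T}$, $\log(d\mathbb P_{\theta_0}/d\mathbb P_{\theta_T})$ is a constant plus an asymptotically additive sequence.

ii) Under $\mathbb P_{\theta_T}$, $\sqrt T(\tilde\theta-\theta_T)$ is asymptotically additive.

Condition i) is a form of local asymptotic normality, and Appendix C verifies it in Example 1. The likelihood is used only in the proof. Condition ii) is the usual expansion of a regular estimator, such as the GCov estimator with a fixed set of transformations [JM, Appendices B.3 and B.5].

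**Proposition 3:**

i) Under (4.2), $W_T(\theta_0)\xrightarrow{d}N(0,1)$. This covers the test of serial independence of an observed series.

ii) Under (4.2) and Assumption 3, $W_T(\bar\theta)\xrightarrow{d}N(0,1)$.

iii) For the indicators of $K+1$ equiprobable cells, the limit in i) fails if $K/T$ tends to a finite positive limit.

*Proof:* See Appendix A.3.

## 5 Conclusion

Under our conditions, the GCov specification test admits $o(T^{1/3})$ transformations and the leverage-adjusted test admits $o(T)$. Neither $o$ can be replaced by $O$ in general. We have kept the number of lags fixed and have derived local power only for the original test. The power of the adjusted test is left open.

## Appendix A: Asymptotic Behavior Under the Independence Hypothesis

### A.1 Central Limit Theorem

**Lemma A1:** Let $\tilde a(u_t)\in\mathbb R^K$ be centered, with variance $\Sigma\preceq I$, $\operatorname{Tr}\Sigma=K-o(K)$ and $\sup|\tilde a|^2=o(\sqrt{KT})$. Put $k_{st}=\tilde a(u_s)'\tilde a(u_t)$ and
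$$U_T=\frac1T\sum_{h=1}^H\ \sum_{s,t>h,\ s\ne t}k_{st}k_{s-h,t-h}.$$
Then $U_T/\sqrt{2HK^2}\xrightarrow{d}N(0,1)$. Jointly with it, any asymptotically additive sequence converges to an independent centered Gaussian vector.

*Proof:* The hypotheses give
$$K=o(T),\quad \operatorname{Tr}\Sigma^2\sim K,\quad E|\tilde a|^4=o(\sqrt{TK^3}),\quad Ek_{12}^4=o(TK^2).$$
By approximation and the Cramér-Wold device, it suffices to consider a scalar sum $\Lambda_T=T^{-1/2}\sum_t\chi(u_t,\dots,u_{t-j})$.

Cut the dates into $n=\lfloor T/l\rfloor$ blocks of fixed length $l>H+j$. Let $V_i$ stack, over $h$, the vectors $(l-h)^{-1/2}\sum\tilde a(u_t)\otimes\tilde a(u_{t-h})$, summed over the $t$ such that $t$ and $t-h$ are in block $i$. Let $\zeta_i$ be $l^{-1/2}$ times the sum of the terms $\chi$ whose dates all lie in block $i$. The pairs $(V_i,\zeta_i)$ are i.i.d. and centered. The variance of $V_i$ is $\Omega=I_H\otimes\Sigma\otimes\Sigma\preceq I$. With $N=HK^2$, we have
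$$\operatorname{Tr}\Omega^2\sim N,\qquad E|V_1|^4=o(nN^2),\qquad E\langle V_1,V_2\rangle^4=o(n^2N^2). \tag{A.1}$$

Let $V^{(i)}=V_1+\dots+V_{i-1}$, and consider the martingale differences $d_i=2\langle V^{(i)},V_i\rangle/(n\sqrt{2N})$. Their conditional variances sum to $2(n^2N)^{-1}\sum_i\langle V^{(i)},\Omega V^{(i)}\rangle$. This tends to 1 in probability, since its mean tends to 1 and
$$\operatorname{Var}\langle V^{(i)},\Omega V^{(i)}\rangle\le nE|V_1|^4+2n^2N=o(n^2N^2).$$
Next, $E\langle V^{(i)},V_i\rangle^4\le3n^2E|V_1|^4+nE\langle V_1,V_2\rangle^4$, so $\sum_iEd_i^4\to0$ by (A.1). Finally, $|EV_1\zeta_1|\le\|\zeta_1\|_2$. The sum of the conditional covariances of $d_i$ and $\zeta_i/\sqrt n$ is therefore $O(N^{-1/2})$ in $L^2$.

A martingale difference array that satisfies the Lindeberg condition, and whose conditional variances sum to a constant in the limit, is asymptotically normal [Hall and Heyde (1980), Corollary 3.1]. Hence $\sum d_i$ and $\sum\zeta_i/\sqrt n$ have independent Gaussian limits.

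For fixed $h$, the terms $k_{st}k_{s-h,t-h}$ with $s<t$ are orthogonal. Indeed, in a product of two different terms, the latest or the earliest date occurs only once. Their second moments are at most $K^2$, except for the $O(T)$ terms with $t-s=h$, where the bound is $E|\tilde a|^4$. The sum $\sqrt{2N}\sum d_i$ omits a fraction $O(1/l)+o(1)$ of the terms of $U_T$, and multiplies the others by $1+O(1/l)+o(1)$. Thus
$$\Big\|U_T/\sqrt{2N}-\sum d_i\Big\|_2^2\le C/l+o(1).$$
The same bound holds for $\Lambda_T-\sum\zeta_i/\sqrt n$, by finite dependence. Let $l\to\infty$. QED

### A.2 A Permutation Inequality

For $T\times T$ matrices, let $\mathcal W(A,B)=\sum_{s,t>h,\,s\ne t}A_{st}B_{s-h,t-h}$. Let $A^\circ$ denote the off-diagonal part of $A$.

**Lemma A2:** Let $A,B$ be symmetric with zero row sums. If one uniform random permutation is applied to the rows and columns of both matrices, then
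$$E\,\mathcal W(A,B)^2\le C\Big[\frac{|A^\circ|^2|B^\circ|^2}{T^2}+\frac{(\operatorname{Tr}A\operatorname{Tr}B)^2}{T^4}+\frac{|A|^2|B|^2}{T^{5/2}}\Big].$$

*Proof:* Expand the square over $(s_1,t_1,s_2,t_2)$. Each term defines a graph with two $A$-edges $\{s_i,t_i\}$ and two $B$-edges $\{s_i-h,t_i-h\}$. Let $\mathcal N=\{s_1,t_1,s_2,t_2\}$ have $n$ elements, and let $e$ be the number of $x\in\mathcal N$ with $x-h\notin\mathcal N$. The graph has $n+e$ vertices, and each pattern of coincidences among the eight dates arises from $O(T^e)$ quadruples. A pattern therefore contributes $O(T^{-n})$ times the sum, over injective labelings of its vertices, of the product of the four matrix entries.

If $n=2$, that sum is at most $|A^\circ|^2|B^\circ|^2$.

If $n\ge3$, inclusion-exclusion writes it as a bounded combination of unrestricted sums, over graphs obtained by merging vertices. These sums factor over connected components, which are of three kinds.

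- A component with a vertex of degree one gives zero, because the row sums vanish.
- A single loop gives a trace, which is at most $\sqrt T$ times the Frobenius norm in absolute value.
- In any other component, each vertex belongs to at least two edges. Summing over one vertex at a time with the Cauchy-Schwarz inequality bounds the sum by the product of the Frobenius norms.

If $n=3$, the $A$-edges share a vertex and so do the $B$-edges, so no component is a single loop. If $n=4$, four single loops give the second term of the bound, and at most three give the third term. QED

### A.3 Proof of Proposition 3

i) By (4.2), there is $\eta_T\to0$ for which (4.2) holds with $\eta=\eta_T$. Let $\tilde a$ be $a\mathbf 1\{|a|^2\le\eta_T\sqrt{KT}\}$ minus its mean. Then $E|a-\tilde a|^2=o(K)$, and $\tilde a$ satisfies the hypotheses of Lemma A1.

Let $X$ and $\tilde X$ have rows $T^{-1/2}[a(u_t)-\bar a]'$ and $T^{-1/2}\tilde a(u_t)'$, and put $\tilde P=\tilde X\tilde X'$. We have
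$$|P-\tilde P|^2=K^*-2|P\tilde X|^2+|\tilde X'\tilde X|^2.$$
Since $(I-P)X=0$, we also have $|P\tilde X|^2\ge|\tilde X|^2-|X-\tilde X|^2$. Therefore
$$|P-\tilde P|^2+(K-K^*)\le|I-\tilde X'\tilde X|^2+2|X-\tilde X|^2=o_p(K). \tag{A.2}$$
The last step uses $E|\tilde X'\tilde X-\Sigma|^2\le E|\tilde a|^4/T$, $|I-\Sigma|^2\le\operatorname{Tr}(I-\Sigma)$ and $E|\bar a|^2=K/T$.

Subtract the row sums of $\tilde P$ from its diagonal, and call the result $P^\dagger$. Direct computation gives
$$E|\tilde P\mathbf 1|^2\le K+E|\tilde a|^4/T,\qquad E\,\mathbf 1'\tilde P\mathbf 1=E\operatorname{Tr}\tilde P\le K.$$
So $P$ and $P^\dagger$ have zero row sums, and their traces and squared norms are $O_p(K)$. By (A.2), $|(P-P^\dagger)^\circ|^2=o_p(K)$. As $\mathcal W$ ignores diagonals,
$$\mathcal W(P,P)-\mathcal W(\tilde P,\tilde P)=\mathcal W(P-P^\dagger,P)+\mathcal W(P^\dagger,P-P^\dagger).$$

Given the unordered sample, its order is uniform, so Lemma A2 applies. After multiplication by $T$, the last difference has conditional second moment
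$$o_p(K^2)+O_p(K^4/T^2)+O_p(K^2/\sqrt T)=o_p(K^2).$$
Since $K^*/K\to1$ in probability by (A.2),
$$W_T(\theta_0)=U_T/\sqrt{2HK^2}+o_p(1). \tag{A.3}$$
Lemma A1 gives the result.

ii) Let $\theta_T$ be grid points such that $\sqrt T(\theta_T-\theta_0)$ is bounded. By passing to subsequences, assume that it converges. Under $\mathbb P_{\theta_T}$, the residuals $u_t(\theta_T)$ are the true errors, so (A.3) applies to $W_T(\theta_T)$.

By Lemma A1, $W_T(\theta_T)$ is then asymptotically standard normal and independent of the pair formed by $\sqrt T(\tilde\theta-\theta_T)$ and $d\mathbb P_{\theta_0}/d\mathbb P_{\theta_T}$. The event $\bar\theta=\theta_T$ means that the first member of this pair lies in the unit cube centered at zero. The boundary of this cube is null for every centered Gaussian law. By contiguity, the likelihood ratios are uniformly integrable and the singular parts vanish in the limit. Hence, for every $x$,
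$$\mathbb P_{\theta_0}[W_T(\theta_T)\le x,\ \bar\theta=\theta_T]-P[N(0,1)\le x]\;\mathbb P_{\theta_0}[\bar\theta=\theta_T]\to0.$$
Sum over the boundedly many grid points within $M/\sqrt T$ of $\theta_0$. Then let $M\to\infty$, using the tightness of $\sqrt T(\bar\theta-\theta_0)$.

iii) Here $P=B-\mathbf 1\mathbf 1'/T$, where $B$ averages within cells. The matrix $B$ has nonnegative entries and unit row sums. Thus $TP_{st}P_{s-h,t-h}\ge-B_{st}-B_{s-h,t-h}$, and the numerator of (4.1) is at least $-2HT$. The number of occupied cells is $K^*+1$. If $K/T\to c$, then $K^*/T\to c(1-e^{-1/c})>0$ in probability. So $W_T(\theta_0)$ exceeds a fixed constant with probability tending to one, which rules out a normal limit. QED

## Appendix B: Asymptotic Distribution of the Minimized Statistics

Throughout this appendix, Assumptions 1 and 2 hold and $\epsilon=K^3/T$ is bounded. For a fixed $M$, put
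$$\mathcal B=\{\theta\in\Theta:|\delta|\le MK/\sqrt T\},\qquad R=K|\delta|,\qquad \kappa=(q-2)/7.$$
On $\mathcal B$, we have $|\delta|=O(T^{-1/6})$, $\sqrt K|\delta|=O(1)$ and $R=O(\sqrt K)$. Constants may depend on $M$.

For a stationary sequence $X$, define the centered sum and the seminorm
$$\mathcal S(X)=\frac1{\sqrt T}\sum_t(X_t-EX_t),\qquad v(X)=\sup_{n\ge1}\frac1{\sqrt n}\Big\|\sum_{t=1}^n(X_t-EX_t)\Big\|_2.$$
The first sum runs over the available dates. Note that $v(X)^2$ is at most the sum, over all lags, of the absolute traces of the autocovariances.

Let $X_t^h(\theta)=a(u_t(\theta))a(u_{t-h}(\theta))'$ and $Z_h=\mathcal S(X^h)$ for $0\le h\le H$. For $h\ge1$, let
$$\mu_h=\frac{T-h}{\sqrt T}\,m_h,\qquad S_h=Z_h+\mu_h,\qquad Q(\theta)=\sum_{h=1}^H|S_h(\theta)|^2.$$
Thus $Q$ is the objective function with the true centering and weights. Assumption 2 iii), applied to linear functionals of $X_t^h$, gives
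$$|m_h(\theta)|\le C(|\delta|+K|\delta|^q). \tag{B.1}$$

We call $X^0,\dots,X^H$ and $\sqrt K\,a(u_t(\theta))$ the *basic sequences*. Each is bounded by $CK$, and its Lipschitz constant in $\theta$ has $L^2$ norm at most $CK^2$. Writing $E_n$ for conditioning on $u_{t-n},\dots,u_{t+n}$, each also satisfies
$$\|X_t-E_nX_t\|_2\le CKR\rho^n,\qquad n\ge H. \tag{B.2}$$
In particular, lags beyond a large multiple of $\log T$ contribute $O(T^{-10})$ to all sums of covariances below.

### B.1 Second-Order Moments

**Lemma B1:**

i) Let $X$ be a basic sequence and $0<\nu\le1/2$. If $R\le\varrho$ at both $\theta$ and $\theta^*$, then
$$v(X(\theta)-X(\theta^*))\le C_\nu K\,(K|\theta-\theta^*|\,\varrho)^\nu.$$

ii) For $h\ge1$, $\theta\in\mathcal B$ and $|w|=1$, we have $v(\langle w,X^h(\theta)\rangle)\le C(1+R)^{1-3\kappa}$.

iii) For $h\ge1$, uniformly on $\mathcal B$,
$$E|Z_h(\theta)|^2=E|X_t^h(\theta)|^2+o(K)=K^2+O(KR)+o(K).$$

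*Proof:* i) Put $x=\min(1,K|\theta-\theta^*|)\le2\varrho$. The difference has $L^2$ norm at most $CKx$, so its autocovariance at lag $j$ has absolute trace at most $CK^2x^2$. By (B.2) and the independence of disjoint windows, this trace is also at most $CK^2x\varrho\rho^{|j|/2}$. Take the geometric mean with weights $1-2\nu$ and $2\nu$, use $x^{2-2\nu}\le x^{2\nu}$, and sum over $j$.

ii) Let $F_t=\langle w,X_t^h\rangle$, so that $|F_t|\le CK$. At $\theta_0$, we have $EF_t^2=1$ and $\|F_t^2\|_2\le CK$. At $\theta_0$ and for $j\notin\{0,\pm h\}$, the product $F_0F_j$ is centered with variance 1. At $\theta$, Assumption 2 iii) therefore gives
$$EF_0^2\le C(1+R+K^2|\delta|^q),\qquad |EF_0F_j|\le C(|\delta|+K^2|\delta|^q).$$
Use the Cauchy-Schwarz inequality at lags $\pm h$ and (B.1) for the means. We obtain
$$v(F)^2\le C(1+R+R^2|\delta|^{7\kappa}\log T).$$
Finally, $|\delta|^{7\kappa}\log T\le CT^{-\kappa}\le C(1+R)^{-6\kappa}$, and $2-6\kappa\ge1$.

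iii) At $\theta_0$ and for $j\ne0$, $\langle X_0^h,X_j^h\rangle$ is centered, has $L^2$ norm at most $CK$, and is bounded by $CK^2$. Its mean at $\theta$ is thus $O(K|\delta|+K^2|\delta|^q)=o(K/\log T)$. By (B.1), $|m_h|^2\log T=o(1)$. Summing over lags gives the first equality. The second follows from Assumption 2 iii) with $F=|X_t^h|^2\le CK^2$. QED

### B.2 Moment Inequalities

Put $\iota=K(\log T)^2/\sqrt T=O(T^{-1/7})$.

**Lemma B2:** Let $X,\tilde X$ be stationary functions of the errors, bounded by $CK$, that satisfy (B.2) with right-hand side $CK^2\rho^n$. Let $\beta$ be a bilinear map into a Euclidean space. Suppose that $|\beta(x,y)|\le|x||y|$ and $v(\beta(x,\tilde X))\le\sigma|x|$ for all $x,y$, where $\sigma\ge1$. Then, for $p\ge2$,
$$\|\mathcal S(X)\|_p\le C_p[v(X)+\iota],$$
$$\big\|\beta(\mathcal S(X),\mathcal S(\tilde X))-E\beta(\mathcal S(X),\mathcal S(\tilde X))\big\|_p\le C_p\big[(v(X)+\iota)\sigma+K\iota\big].$$

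*Proof:* We use Rosenthal's inequality in the following dimension-free form [Pinelis (1994), Theorem 4.1]. For independent centered vectors $\zeta_i$ with $|\zeta_i|\le z$,
$$\Big\|\sum\zeta_i\Big\|_p\le C_p\Big[\Big(\sum E|\zeta_i|^2\Big)^{1/2}+z\Big]. \tag{B.3}$$

Replace $X_t,\tilde X_t$ by $E_nX_t,E_n\tilde X_t$, with $n$ a large multiple of $\log T$. By (B.2) and boundedness, each change is $O(T^{-10})$ in $L^{2p}$ and can be ignored. Cut the dates into blocks of length $2n+1$, and write $\mathcal S(X)=\sum A_i$ and $\mathcal S(\tilde X)=\sum B_i$ accordingly. The block sums are bounded by $z=CKn/\sqrt T$, and nonadjacent blocks involve disjoint sets of errors. Applying (B.3) to odd and even blocks gives the first inequality.

For the second, split both sums according to the block index modulo 4. Each of the 16 resulting terms is
$$\beta\Big(\sum_iA_i,\sum_iB_{i+e}\Big),$$
where $i$ runs over one residue class, $e\in\{-1,0,1,2\}$, and missing blocks are set to zero. The pairs $(A_i,B_{i+e})$ are independent. By (B.3), the centered diagonal part $\sum_i\beta(A_i,B_{i+e})$ has $L^p$ norm at most $C_pz^2\sqrt{T/n}\le C_pK\iota$.

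The off-diagonal part is handled by decoupling [see de la Peña and Giné (1999)]. It equals four times the average, over all subsets $\mathcal I$ of the residue class, of
$$\beta\Big(\sum_{i\in\mathcal I}A_i,\sum_{i\notin\mathcal I}B_{i+e}\Big).$$
The two arguments are independent. Apply (B.3) conditionally on the first argument, and then to the first argument. This gives the bound $C_p(\sigma+z)(v(X)+z)$. QED

### B.3 Bounds Uniform in the Parameter

**Lemma B3:** Let $\pi(\theta)=R^\kappa+R+T^{-\kappa/6}$. Uniformly on $\mathcal B$, for each basic sequence $X$ and each $h\ge1$:

i) $|\mathcal S(X(\theta))-\mathcal S(X(\theta_0))|=O_p(K)\pi(\theta)$, and hence $|\mathcal S(X(\theta))|=O_p(K)(1+R)$.

ii) $|Z_h(\theta)|^2-|Z_h(\theta_0)|^2=O_p(K)\pi(\theta)+o_p(K)$.

iii) $|Z_h(\theta)Z_h(\theta)'|=O_p(K^{3/2})(1+R)$.

iv) $\langle Z_h(\theta),\mu_h(\theta)\rangle=O_p(K^{1/4})(1+R)(1+|\mu_h(\theta)|)$.

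*Proof:* Let $\mathcal X$ be one of the processes
$$\mathcal S(X),\qquad |Z_h|^2-E|Z_h|^2,\qquad K^{-1/2}(Z_hZ_h'-EZ_hZ_h').$$
Fix $\varrho$ with $T^{-1/6}\le\varrho\le C\sqrt K$, and work on $\mathcal B\cap\{R\le\varrho\}$. By Lemma B1 ii), Lemma B2 applies to $\beta(x,y)=\langle x,y\rangle$ with $\sigma=C(1+\varrho)^{1-3\kappa}$. Summing over entries shows that it applies to $\beta(x,y)=xy'$ with $\sqrt K$ times this value.

An increment of either quadratic process is a sum of two bilinear terms with one argument $Z_h(\theta)-Z_h(\theta^*)$. With Lemma B1 i), we get in all three cases
$$\|\mathcal X(\theta)-\mathcal X(\theta^*)\|_p\le C_pK\big[(1+\varrho)^{1-3\kappa}(K|\theta-\theta^*|\varrho)^\kappa+\iota\big].$$

Chain along nets of mesh $2^{-k}\varrho/K$, with $O(2^{kd})$ points, and stop when the mesh reaches $T^{-3}$. The Lipschitz constant of $\mathcal X$ has mean $O(K^3T)=O(T^2)$, so the remaining error has mean $O(1/T)$. Hence
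$$E\sup|\mathcal X(\theta)-\mathcal X(\theta_0)|\le C_pK\Big[(1+\varrho)^{1-3\kappa}\varrho^{2\kappa}\sum_{k\ge0}2^{k(d/p-\kappa)}+T^{3d/p}\iota\Big]+\frac CT.$$
Since $\varrho^{2\kappa}\ge T^{-1/21}$, a large $p$ makes this at most $CK(1+\varrho)^{1-3\kappa}\varrho^{2\kappa}$.

After division by $K(\varrho^\kappa+\varrho)$, these bounds have a bounded sum over dyadic $\varrho$. Thus $|\mathcal X(\theta)-\mathcal X(\theta_0)|=O_p(K)\pi(\theta)$ uniformly. Also $\mathcal X(\theta_0)=O_p(K)$, by Lemma B2. This proves i) and, with Lemma B1 iii), also ii).

For iii), it remains to bound the mean. By Lemma B1, the matrix $EZ_hZ_h'$ has largest eigenvalue at most $CK(1+R)^2$ and trace at most $CK^2$. Its norm is therefore at most $CK^{3/2}(1+R)$.

For iv), take a net of $\mathcal B$ with mesh $K^{-3}T^{-1/2}$ and $O(K^{4d})$ points. At each point, $\|\langle Z_h,\mu_h\rangle\|_p\le C_p(1+R)|\mu_h|$ by Lemmas B1 and B2. Taking $p=16d$ proves iv) on the net. Moving to the nearest net point changes $Z_h$ and $\mu_h$ by $O_p(1/K)$, so i) extends the bound to $\mathcal B$. QED

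### B.4 Proof of Proposition 1

Put $D=D(\theta)=K+T|\delta|^2$ and $|\mu|^2=\sum_h|\mu_h|^2$. On $\mathcal B$,
$$KR^2\le\epsilon D,\qquad K(1+R)^2\le CD,\qquad D\le CK^2.$$
Assumption 2 iv) gives $|m(\theta)|\ge c|\delta|$. With (B.1), this shows that $\lambda_T$ has the stated order, and that $D\le C(K+T|m|^2)$.

*Step 1: the true parameter.* With $\tilde a=a$ in Lemma A1,
$$Q(\theta_0)=U_T+\frac1T\sum_h\sum_{t>h}|a(u_t)|^2|a(u_{t-h})|^2=U_T+HK^2+O_p(K^2/\sqrt T).$$
Therefore, whenever $\epsilon$ is bounded,
$$[Q(\theta_0)-HK^2]/\sqrt{2HK^2}\xrightarrow{d}N(0,1). \tag{B.4}$$

*Step 2: the true weights.* When $\epsilon\to0$, we have $K\pi(\theta)=o(D)$ uniformly. Also $K^{1/4}(1+R)\le CK^{-1/4}\sqrt D$. Lemma B3 ii) and iv) give, uniformly on $\mathcal B$,
$$Q(\theta)=Q(\theta_0)+|\mu|^2+o_p(1)(D+|\mu|^2). \tag{B.5}$$

*Step 3: the estimated weights.* Let $\vartheta\in\mathcal B$, $\tilde D=D(\vartheta)$ and $A(\vartheta)=EX_t^0(\vartheta)-I$. For a matrix $w$ with $|w|=1$,
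$$E[a(u_t)'wa(u_t)]^2\le CK\,E|wa(u_t)|^2=CK.$$
Assumption 2 iii) thus gives $|A(\vartheta)|\le C\sqrt K|\vartheta-\theta_0|$. Similarly, $|Ea(u_t(\vartheta))|\le C|\vartheta-\theta_0|$. With Lemma B3 i), we get $|\bar a(\vartheta)|=O_p(\sqrt{\tilde D/T})$ and
$$\hat\Gamma(\vartheta)-I=\frac{Z_0(\vartheta)}{\sqrt T}+A(\vartheta)-\bar a(\vartheta)\bar a(\vartheta)',\qquad |\hat\Gamma(\vartheta)-I|=O_p\Big(\sqrt{K\tilde D/T}\Big). \tag{B.6}$$
The last bound is $O_p(\sqrt\epsilon)=o_p(1)$. So $\hat\Gamma(\vartheta)$ is invertible with probability tending to one, and $\mathcal E=\hat\Gamma(\vartheta)^{-1}-I$ obeys the same bound.

We can write $\xi(\theta,\vartheta)=\sum_h|\hat\Gamma^{-1/2}(S_h-\Xi_h)\hat\Gamma^{-1/2}|^2$, where $\hat\Gamma$ and $\bar a$ are evaluated at $\vartheta$ and
$$\Xi_h=\frac1{\sqrt T}\sum_{t>h}\big[\bar a\,a(u_{t-h}(\theta))'+a(u_t(\theta))\bar a'-\bar a\bar a'\big].$$
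The bounds on the sample means give $|\Xi_h|=O_p((D+\tilde D)/\sqrt T)$. Expanding, we obtain
$$\xi(\theta,\vartheta)=Q(\theta)+\sum_h\langle\mathcal E,S_hS_h'+S_h'S_h\rangle+O_p(1)\sum_h\big[|\mathcal E|^2|S_hS_h'|+|\Xi_h||S_h|+|\Xi_h|^2\big]. \tag{B.7}$$
By Lemma B3, $|S_h|\le O_p(\sqrt{KD})+|\mu|$ and
$$|S_h'S_h|=|S_hS_h'|\le2|Z_hZ_h'|+2|\mu|^2=O_p(K\sqrt D)+2|\mu|^2.$$
Hence $\xi(\theta,\vartheta)-Q(\theta)=O_p(\sqrt\epsilon)(D+\tilde D+|\mu|^2)$ uniformly. For $\vartheta=\theta$ we have $\tilde D=D$, and for $\vartheta=\tilde\theta$ we have $\tilde D=O_p(K)$. In both cases, (B.5) yields, uniformly on $\mathcal B$,
$$\xi(\theta,\vartheta)=Q(\theta_0)+T|m(\theta)|^2+o_p(1)\big(K+T|m(\theta)|^2\big). \tag{B.8}$$

*Step 4: localization.* On the residuals $u_t(\theta)$, the vector $b-\bar b(\vartheta)$ is a linear image of $a^*_\vartheta$. The squared norm of this linear map is the trace of a sample variance of $b$, which is bounded. Hence
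$$\xi(\theta,\vartheta)\ge c\sum_h\Big|\frac1{\sqrt T}\sum_{t>h}[b(u_t(\theta))-\bar b(\vartheta)][b(u_{t-h}(\theta))-\bar b(\vartheta)]'\Big|^2.$$
The chaining bound for $\mathcal S(X)$ uses only Assumptions 1 and 2 i)-ii). It applies on all of $\Theta$ to the fixed vector $b$, with $K$ and $\varrho$ constant. So the centered sums of $b$ and of its lagged products are $O_p(1)$ uniformly on $\Theta$, and $\bar b(\tilde\theta)=O_p(\sqrt{K/T})$. Assumption 2 iv) now gives
$$\xi(\theta,\vartheta)^{1/2}\ge c\sqrt T|\delta|-O_p(\sqrt K)\quad\text{uniformly on }\Theta,$$
with $c$ independent of $M$. For $M$ large, $\xi>(H+1)K^2$ outside $\mathcal B$ with probability tending to one.

The minimizer of $|m|$ over $\Theta_0$ lies in $\mathcal B$ for large $T$, and $\lambda_T=O(K)$. By (B.4) and (B.8), we may therefore restrict the infimum to $\mathcal B$, and
$$\hat\xi_i=Q(\theta_0)+\lambda_T+o_p(K).$$
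The limit follows from (B.4). By (B.8), any minimizer also has $T|m|^2=O_p(K)$, and so $|\delta|=O_p(\sqrt{K/T})$. QED

### B.5 Proof of Proposition 2

Here $a$ is $\sqrt2$ times the vector (2.3), so $|a|^2\equiv K$. Let $\theta_1=\theta_0+\omega/K$ for a small fixed $\omega\in(0,1)$. We drop the index $h=1$ from $X^1,Z_1,S_1,\mu_1$. By (B.1), $|\mu(\theta_1)|^2\le C\omega^2K$.

In the expansions of higher moments below, (B.2) lets us treat the sequences as $n$-dependent with $n=O(\log T)$. As in Lemma B2, we do so by taking conditional expectations.

*Step 1: the weights are negligible.* We show that
$$\xi(\theta,\vartheta)=Q(\theta)+o_p(K)\qquad\text{for }\theta\in\{\theta_0,\theta_1\},\ \vartheta\in\{\theta,\tilde\theta\}. \tag{B.9}$$
Now $D,\tilde D=O_p(K)$. So (B.6) and (B.7) remain valid, with $|\mathcal E|=O_p(K^{-1/2})$. Moreover $|ZZ'|=O_p(K^{3/2})$ and
$$|SS'-ZZ'|\le2|ZZ'|^{1/2}|\mu|+|\mu|^2=O_p(K^{5/4}),$$
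and likewise for $S'S-Z'Z$. Thus
$$\xi(\theta,\vartheta)=Q(\theta)-\langle\hat\Gamma(\vartheta)-I,\,ZZ'+Z'Z\rangle+o_p(K).$$
Parts of $\hat\Gamma-I$ of norm $o_p(K^{-1/2})$ can be dropped. This removes $\bar a\bar a'$ from (B.6) and, by Lemma B3 i), lets us replace $\tilde\theta$ by $\theta_0$. It remains to bound the terms in $A(\theta_1)$ and $Z_0(\vartheta)$, for $\vartheta\in\{\theta_0,\theta_1\}$. We treat $ZZ'$, as $Z'Z$ is handled identically.

The matrix $A=A(\theta_1)$ has trace zero and norm $O(K^{-1/2})$. At $\theta_0$, each $\langle A,X_sX_t'\rangle$ is centered, including when $s=t$. At $\theta_1$, its mean is $O(|\delta|K^2|A|)=O(\sqrt K)$, by Assumption 2 iii). So $E\langle A,ZZ'\rangle=O(\sqrt K\log T)$. Lemma B2 with $\beta(x,y)=\langle Ax,y\rangle/|A|$ bounds its fluctuation by $O_p(\sqrt K)$.

Next, let $x_t$ and $z_t$ be the centered versions of $X_t^0(\vartheta)$ and $X_t(\theta)$. They are bounded by $CK$. Lemma B1 ii) and $EX^0_t(\vartheta)\preceq2I$ give
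$$E\langle w,z_t\rangle^2\le C|w|^2,\qquad E\langle w,x_t\rangle^2\le CK|w|^2,\qquad |Ez_sz_t'|\le CK^{3/2}.$$
The second moment of $\langle Z_0,ZZ'\rangle$ is $T^{-3}$ times a sum, over six dates, of means of products of two factors of the form $\langle x_j,z_sz_t'\rangle$. Group the dates into clusters by linking those within distance $n$. A term with a singleton cluster vanishes. There are $O(T^2n^4)$ terms with at most two clusters, each $O(K^6)$. There are $O(T^3n^3)$ terms with three clusters of two dates. Each of these is $O(K^4)$, for one of two reasons.

- If every cluster meets both factors, the three variables in each factor are independent. Each factor then has second moment at most $CE|x_jz_s|^2\le CK^4$.
- Otherwise each factor contains a whole cluster. Integrating that cluster out leaves $\langle w,z_t\rangle$ with $|w|\le CK^2$, or $\langle w,x_j\rangle$ with $|w|\le CK^{3/2}$. Both have second moment $O(K^4)$.

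Hence $T^{-1/2}\langle Z_0,ZZ'\rangle=O_p(K^2n^2/\sqrt T)=o_p(K)$, which proves (B.9).

*Step 2: the objective function fluctuates.* Let $\Delta=|Z(\theta_1)|^2-|Z(\theta_0)|^2$. Since $|X_t|^2\equiv K^2$, Lemma B1 iii) gives $E\Delta=o(K)$. Lemma B2, with $\nu=1/2$ in Lemma B1 i), gives
$$\|\Delta-E\Delta\|_4\le C\omega K+o(K). \tag{B.10}$$

Let $\Sigma_{ij}=\operatorname{Cov}(\operatorname{vec}Z(\theta_i),\operatorname{vec}Z(\theta_j))$. The covariance of $|Z(\theta_i)|^2$ and $|Z(\theta_j)|^2$ is $2|\Sigma_{ij}|^2$ plus a fourth-cumulant term. That term is $T^{-2}$ times a sum over $O(Tn^3)$ quadruples of dates, each contributing $O(K^4)$, so it is $o(K^2)$. Also $|\Sigma_{ii}|^2\ge(\operatorname{Tr}\Sigma_{ii})^2/K^2=K^2-o(K^2)$. Therefore
$$\operatorname{Var}\Delta\ge4\big(K^2-|\Sigma_{10}|^2\big)-o(K^2).$$

To bound $\Sigma_{10}$, consider the covariance of $X_t(\theta_1)$ with $X_s(\theta_0)$. The entries of the latter are orthonormal, so Bessel's inequality applies. Recall that $u_t(\theta_1)=u_t-\omega y_{t-1}/K$.

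For $s>t$, the covariance is zero. For $s<t$, its norm is at most
$$\big\|E[X_t(\theta_1)\mid u_{t-1},u_{t-2},\dots]\big\|_2\le C,$$
because $|Ea(u_t-x)|\le\sqrt K\int|f(u+x)-f(u)|\,du\le C\sqrt K|x|$. These lags contribute $O(\log T)$ to $|\Sigma_{10}|$.

For $s=t$, its squared norm is at most
$$\big\|E[X_t(\theta_1)\mid u_t,u_{t-1}]\big\|_2^2\le K\,E|a(\zeta)'a(\zeta^*)|.$$
Here $\zeta=u_{t-1}-\omega y_{t-2}/K$, and $\zeta^*$ is defined in the same way from an independent copy of $y_{t-2}$. Now
$$a(\zeta)'a(\zeta^*)=2\sum_{j\le K/2}\cos\big(2\pi j[G(\zeta)-G(\zeta^*)]\big).$$
Consider the event that $u_{t-1}$ and both copies of $y_{t-2}$ lie in $[-2,2]$, and that the copies differ by at least 1. It has a fixed positive probability, and on it $c\omega/K\le|G(\zeta)-G(\zeta^*)|\le C\omega/K$. For small $\omega$, the last display then lies between $0$ and $K(1-c\omega^2)$. Elsewhere its absolute value is at most $K$.

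It follows that $|\Sigma_{10}|^2\le K^2(1-c\omega^2)+o(K^2)$, and so
$$\operatorname{Var}\Delta\ge c\omega^2K^2-o(K^2). \tag{B.11}$$

*Step 3: conclusion.* The constants in (B.10) and (B.11) do not depend on $\omega$. By Hölder's inequality, the negative part of $\Delta-E\Delta$ has mean at least $c\omega K$ for large $T$. The Paley-Zygmund inequality then gives $P[\Delta\le-c_1\omega K]\ge c_1$ for large $T$, with $c_1$ independent of $\omega$. Moreover,
$$Q(\theta_1)-Q(\theta_0)=\Delta+2\langle Z(\theta_1),\mu(\theta_1)\rangle+|\mu(\theta_1)|^2\le\Delta+O_p(\sqrt K)+C\omega^2K.$$

Choose $\omega$ with $C\omega<c_1/2$. Let $N_T$ and $\hat N_T$ be the standardized versions of $Q(\theta_0)$ and $\hat\xi_i$. By (B.9), $\hat N_T\le N_T+o_p(1)$, and $\liminf P[\hat N_T\le N_T-\eta]>0$ for some $\eta>0$. With (B.4), this gives $\limsup E\arctan\hat N_T<0$. So no subsequence of $\hat N_T$ converges to $N(0,1)$. QED

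## Appendix C: Regularity Conditions in the MAR(r,s) Model

### C.1 Assumption 1

For $|w|=1$, we have $w'a=p\circ G$, where $p$ is a trigonometric polynomial of degree at most $K/2$. Since $G'\le Cf$,
$$\int_0^1p^2\le C\,E\,p(G(u_t))^2=C.$$
The Cauchy-Schwarz inequality on its coefficients gives $\sup|p|\le C\sqrt K$ and $\sup|p'|\le CK^{3/2}$. As $\log f$ is Lipschitz, $f$ is bounded, and so $G$ is Lipschitz. This proves Assumption 1. Also $f(u)\ge ce^{-C|u|}$, so the normal distribution function is an admissible $G$.

### C.2 Assumption 2 and Formula (3.1)

We have $u_t(\theta)=u_t+\sum_jc_ju_{t-j}$. Uniformly in $\theta,\theta_0\in\Theta$, for some $\rho<1$,
$$|\gamma_j|\le C|\delta|\rho^{|j|},\qquad c_j=\gamma_j+O(|\delta|^2\rho^{|j|})\ \ (j\ne0),\qquad c_0=\sum_{j\ge1}\gamma_j\gamma_{-j}.$$
This gives ii). Condition i) holds because the residual is a finite linear combination of observations, with coefficients polynomial in $\theta$.

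For iii), we may assume that $|\delta|$ is small. Write $u_S(\theta)=(I+B)u_S+e$, where $B=(c_{t-j})_{t,j\in S}$. The vector $e$ is centered and independent of $u_S$, and $\|e\|_q\le C|\delta|$. Given $e$, let $\ell(x,e)$ be the density of $u_S(\theta)$ relative to that of $u_S$, and put $z=|\delta|(1+|x|)+|e|$. Since $\log\det(I+B)=O(|\delta|^2)$, a Taylor expansion gives
$$[\ell(x,e)-1]\mathbf 1\{z\le1\}=-\sum_{t\in S}\varphi(x_t)(Bx+e)_t+O(z^{q/2}).$$
For $z>1$, this holds because the sum is $O(z)$. Both for $x=u_S$ and for $x=u_S(\theta)$, we have $P[z>1]\le Ez^q\le C|\delta|^q$. Therefore
$$EF(u_S(\theta))-EF(u_S)=-E\Big[F(u_S)\sum_{t\in S}\varphi(u_t)(Bu_S)_t\Big]+O\big(|\delta|^{q/2}\|F(u_S)\|_2+|\delta|^q\sup|F|\big).$$
This proves iii).

Apply the last formula with $S=\{t,t-h\}$, and put $\alpha_1=E[a(u_t)\varphi(u_t)]$ and $\alpha_2=E[a(u_t)u_t]$. We get
$$m_h(\theta)=-\gamma_h\alpha_1\alpha_2'-\gamma_{-h}\alpha_2\alpha_1'+O(|\delta|^{q/2}+K|\delta|^q).$$
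The leading term has squared norm
$$|\alpha_1|^2|\alpha_2|^2(\gamma_h^2+\gamma_{-h}^2)+2\langle\alpha_1,\alpha_2\rangle^2\gamma_h\gamma_{-h}.$$
Together with the constants, the functions (2.3) span a dense subspace of $L^2(f)$ as $K\to\infty$. Hence $|\alpha_1|^2|\alpha_2|^2\to\mathcal J$ and $\langle\alpha_1,\alpha_2\rangle\to E[\varphi(u_t)u_t]=-1$. We have $\mathcal J>1$, since the bounded function $\varphi$ is not linear.

The map from $\delta$ to $(\gamma_1,\dots,\gamma_r,\gamma_{-1},\dots,\gamma_{-s})$ is linear and triangular, with diagonal entries of modulus one. So iv) holds on a small ball, with $b$ equal to the vector $a$ for a fixed large $K$. Passing to covariances changes the moments by only $O(|\delta|^2)$.

Finally, the remainder in $m_h$ is $o(|\delta|)$ when $|\delta|=O(\sqrt{K/T})$ and $K^3/T\to0$. Both minima in (3.1) are attained in this range, which proves (3.1).

### C.3 Assumption 3 i)

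By Lanne and Saikkonen (2011), the density of $(y_{1-r},\dots,y_{T+s})$ is the product of four factors:

- $\prod_{t=1}^Tf(u_t(\theta))$;
- the density of $(\Psi(L^{-1})y_t)_{1-r\le t\le0}$;
- the density of $(\Phi(L)y_t)_{T<t\le T+s}$;
- a nonzero Jacobian that is continuous in $\theta$ and does not depend on $T$.

Each of the two boundary vectors is a unit-triangular transform of finitely many errors, plus an independent term. By dominated convergence, its density is positive and jointly continuous in its argument and in $\theta$. The boundary vectors are tight, so the last three factors contribute $o_p(1)$ to the log-likelihood ratio.

Under $\mathbb P_{\theta_T}$, use Appendix C.2 with $\theta_T$ as the true value. Then $u_t(\theta_0)=u_t+e_t$, where $e_t=\sum_jc_ju_{t-j}$. For some geometrically decreasing $(g_j)$, we have $\sqrt Tc_j\to g_j$ for $j\ne0$, and $Tc_0\to\sum_{j\ge1}g_jg_{-j}$. A Taylor expansion gives
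$$\log\frac{d\mathbb P_{\theta_0}}{d\mathbb P_{\theta_T}}=\sum_t\varphi(u_t)e_t+\frac12\sum_t\varphi'(u_t)e_t^2+O\Big(\sum_t|e_t|^q\Big)+o_p(1).$$
The third term is $O_p(T^{1-q/2})$. By the ergodic theorem and $E\varphi'=-E\varphi^2$, the right-hand side equals $\Lambda_T-V/2+o_p(1)$, where
$$\Lambda_T=\frac1{\sqrt T}\sum_t\varphi(u_t)\sum_{j\ne0}g_ju_{t-j},\qquad V=\sum_{j\ne0}\big(\mathcal Jg_j^2+g_jg_{-j}\big).$$
Truncating the sum over $j$ shows that $\Lambda_T$ is asymptotically additive, with limit $N(0,V)$. The likelihood ratio thus has a limit with mean one, and contiguity follows from Le Cam's first lemma. QED
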